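# A second-order differential system with Hessian-driven damping and no viscous friction; sharp decay rates and a limit cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $\ddot u+\beta\nabla^2\Phi(u)\dot u+\nabla\Phi(u)+\nabla\Psi(u)=0$ in a real Hilbert space. We use the first-order formulation of Attouch, Maingé and Redont, in which the convex potential $\Phi$ may be nonsmooth. Both potentials are bounded below. On bounded sets, $\nabla\Psi$ is Lipschitz continuous, $\Phi$ is uniformly convex of power $q\ge2$, and $\nabla\Phi$ is $\gamma$-Hölder continuous ($\gamma=0$ means that no smoothness is required). If $q<4$ or $\gamma>1/3$, the velocity of every bounded trajectory tends to zero. If moreover $\Phi+\Psi$ is strongly convex, the energy decays exponentially for $q=2$, and at least like an explicit power of $t$ for $q>2$. Examples in $\mathbb R^4$ show that this power is optimal for each such pair $(q,\gamma)$. For all remaining pairs, we construct periodic orbits in $\mathbb R^4$ with $\Psi$ strongly convex. Finally, for a nondifferentiable $\Phi$ with $q=4$ and a strongly convex polynomial $\Psi$, we obtain a periodic orbit which attracts an open set of initial data.

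**Key words:** Asymptotic stabilization; convex interpolation; Hessian-driven damping; limit cycle; nonsmooth potentials; optimal decay rates; uniform convexity.

**AMS Subject Classification:** 34D05, 34G25, 34C25, 49J52.

## 1 Introduction

Let $\Phi,\Psi$ be potentials on a real Hilbert space $\mathcal H$, with $\Phi$ convex, and let $\alpha\ge0$, $\beta>0$. Attouch, Maingé and Redont [2] studied the system

$$\ddot u+\alpha\dot u+\beta\nabla^2\Phi(u)\dot u+\nabla\Phi(u)+\nabla\Psi(u)=0. \tag{1.1}$$

They rewrote it without the Hessian, so that $\Phi$ can be replaced by a convex lower semicontinuous function $\phi$. Their existence theory allows $\alpha=0$ and nonsmooth $\phi$. Their stabilization theorems [2, Section 7] require both $\alpha>0$ and a gradient $\nabla\Phi$ that is Lipschitz continuous on bounded sets. We ask how far these two restrictions can be removed together.

For $\alpha=0$, the formulation of [2] is equivalent to

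$$\begin{cases}\dot u+\beta\xi=p,\qquad \xi\in\partial\phi(u),\\ \dot p+\xi+\nabla\Psi(u)=0.\end{cases}\tag{1.2}$$

Set $\Theta=\phi+\Psi$. The energy $E=\frac12|\dot u|^2+\Theta(u)$ is nonincreasing.

The choice $\phi=0$ gives a conservative system, so some strict convexity is needed. For a potential $\Phi$ of class $C^2$, strict convexity excludes every nonstationary motion with constant energy. Indeed, $\langle\nabla^2\Phi(u)\dot u,\dot u\rangle=0$ implies $\nabla^2\Phi(u)\dot u=0$, so that $\nabla\Phi(u)$, and hence $u$, is constant.

This conclusion is false for (1.2). The damping force $\beta\dot\xi$ of a uniformly convex $C^1$ potential can be nonzero and yet orthogonal to the velocity at all times.

We locate the threshold for this phenomenon and find the exact worst-case decay below it. Let $q$ be the power of uniform convexity of $\phi$, and $\gamma$ the Hölder exponent of its gradient (see Section 2). Suppose that $\Theta$ is strongly convex and $q>2$. Then $E(t)-\min\Theta=O(t^{-2/\nu})$ in the first three regions below.

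| Region | Conditions | Optimal $\nu$ |
|---|---|---|
| I | $q<4,\ \gamma\le\frac1{q-1}$ | $\dfrac{2(q-2)}{4-q}$ |
| II | $q<4,\ \gamma>\frac1{q-1}$ | $\dfrac{2(1+\gamma)(q-2)}{3+3\gamma-q}$ |
| III | $q\ge4,\ \gamma>\frac13$ | $\dfrac{q(1+3\gamma)-8\gamma}{3\gamma-1}$ |
| IV | $q\ge4,\ \gamma\le\frac13$ | no decay: periodic orbits can occur |

With no smoothness, the optimal rate is thus $t^{-(4-q)/(q-2)}$ for $2<q<4$. In the smooth setting of [2], where $\gamma=1$, it is $t^{-(6-q)/(2q-4)}$ for $2<q\le4$ and $t^{-1/(q-2)}$ for $q\ge4$. All these rates are slower than the rate $t^{-2/(q-2)}$ suggested by averaging the scalar Liénard equation $\ddot u+|u|^{q-2}\dot u+u=0$.

Section 2 fixes the assumptions. Section 3 proves the upper bounds in any Hilbert space, without compactness (Theorem 3.1). The main tool is an energy identity averaged over short time intervals. Section 4 gives a single construction in $\mathbb R^4$ which attains all the rates and produces the periodic orbits (Theorem 4.1). Section 5 shows that stabilization can fail on an open set of initial data (Theorem 5.1). We make no claim of optimality in dimensions below four.

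The periodic orbits need the second potential. If $\Psi=0$, the function $\frac12|p|^2+\phi(u)$ has derivative $-\beta|\xi|^2$, which excludes them. For the one-potential system, see Alvarez, Attouch, Bolte and Redont [1], Attouch and Redont [4] for the case $\alpha=0$, and Attouch, Peypouquet and Redont [3] for vanishing friction and nonsmooth potentials. Boţ and Csetnek [9] treat a two-potential penalty system with positive viscous friction. Polynomial rates are known for degenerate damping that depends on the velocity; see Ben Hassen and Haraux [7]. We know of no earlier result giving the thresholds or rates above.

Several tools come from elsewhere. Difference quotients in time are used in [2, Lemma 3.1], and by Savaré [12] for the fractional regularity of evolution inequalities. Our orbits follow Carathéodory's trigonometric moment curve, whose convex hull is described in [13]. Lemma 4.1 is related to the convex extension theorems of Azagra and Mudarra [5] and relies on the proximal average [6, 11]. Bolte and Pauwels [8] use convex interpolation to build counterexamples for other dynamics.

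The scalar product and norm of $\mathcal H$ are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The letters $c,C$ denote positive constants which may change from line to line.

## 2 The system without viscous friction

Our standing assumption is that of [2, Section 4]:

**(A1)** $\phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous; $\Psi:\mathcal H\to\mathbb R$ is differentiable, with $\nabla\Psi$ Lipschitz continuous on bounded sets; $\phi$ and $\Psi$ are bounded below.

With $y=u-\beta p$, system (1.2) becomes

$$\dot u+\beta\partial\phi(u)+\tfrac1\beta(y-u)\ni0,\qquad \dot y-\beta\nabla\Psi(u)+\tfrac1\beta(y-u)=0.$$

The following facts therefore come from [2, Theorem 4.1, Proposition 4.2, Remark 4.4]. Each initial condition in $\operatorname{dom}\partial\phi\times\mathcal H$ determines a unique locally Lipschitz solution $(u,p)$ on $[0,+\infty)$, which we call a *trajectory*. Its energy agrees almost everywhere with a bounded nonincreasing function, which we take right-continuous and still denote by $E$. By the chain rule [10, Lemme 3.3], $\Theta(u)$ is locally absolutely continuous and

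$$\frac d{dt}\Theta(u)=-\langle\dot p,\dot u\rangle. \tag{2.1}$$

Statements involving $\dot u,\dot p,\xi$ are understood outside a null set of times. A trajectory is called *bounded* if $u$ is bounded.

**Remark 2.1** The functions $u(\beta t)$, $\beta p(\beta t)$ solve (1.2) with damping parameter $1$ and potentials $\beta^2\phi,\beta^2\Psi$. It therefore suffices to prove each theorem below for one value of $\beta$.

For $q\ge2$ and $0<\gamma\le1$, consider the conditions:

**(U$_q$)** on each bounded subset of the graph of $\partial\phi$, one has $\langle\xi-\xi',x-x'\rangle\ge c|x-x'|^q$ for some $c>0$;

**(S$_\gamma$)** $\phi$ is finite and differentiable, and $\nabla\phi$ is $\gamma$-Hölder continuous on bounded sets.

Condition **(S$_0$)** is void. For $\gamma>0$ we put $r=1+1/\gamma$. Then (S$_\gamma$) implies the classical inequality

$$\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle\ge c|\nabla\phi(x)-\nabla\phi(x')|^r\quad\text{on bounded sets}. \tag{2.2}$$

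To see this, let $\psi=\phi-\langle\nabla\phi(x'),\cdot\rangle$, which is minimal at $x'$, and let $v=\nabla\psi(x)$. For $0<s\le1$,

$$\langle v,x-x'\rangle\ge\psi(x)-\psi(x')\ge\psi(x)-\psi(x-s|v|^{r-2}v)\ge(s-Cs^{1+\gamma})|v|^r,$$

and it suffices to take $s$ small.

In regions I–III, with $q=2$ included in region I, we define $\nu$ by the table of Section 1. We also use two nonnegative auxiliary exponents:

| | I | II | III |
|---|---|---|---|
| $\lambda$ | $\frac{q-2}{4-q}$ | $\frac{q-1-\gamma}{3+3\gamma-q}$ | $\frac{q-1-\gamma}{3\gamma-1}$ |
| $\mu$ | $0$ | $\frac{2(\gamma(q-1)-1)}{3+3\gamma-q}$ | $q-2$ |

Substitution gives $\nu=\mu+2\lambda$. It also shows that $\kappa:=2+\nu+2\lambda=2+\mu+4\lambda$ satisfies

$$\begin{aligned}\kappa&=q(1+\lambda)&&\text{in I and II},\\ \kappa&=(1+\gamma)(1+3\lambda)=r(1+\mu+\lambda)&&\text{in II and III}.\end{aligned}\tag{2.3}$$

## 3 Asymptotic stabilization

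### 3.1 Dissipative properties

Take $\beta=1$ and fix a bounded trajectory. Set $g=\nabla\Psi(u)$ and $w=p+g$. Then

$$|\dot g|\le C|\dot u|,\qquad \dot p=\dot u-w,\qquad \dot w+w=\dot u+\dot g. \tag{3.1}$$

The energy bounds $\dot u$, so $w,p,\dot p,\xi$ are bounded as well. In particular, $(u,\xi)$ remains in a bounded subset of the graph of $\partial\phi$.

For $0<h\le1$, we introduce the increment, the mean and the covariance

$$\delta_hf(t)=f(t+h)-f(t),\qquad \overline f(t)=\frac1h\int_t^{t+h}f,\qquad [f_1,f_2]=\overline{\langle f_1,f_2\rangle}-\langle\overline{f_1},\overline{f_2}\rangle.$$

**Lemma 3.1** *For almost every $t$,*

$$\frac d{dt}\Big(\overline E+[p,\xi]-\frac12[\xi,\xi]\Big)+\frac{\langle\delta_h\xi,\delta_hu\rangle}{h^2}+[\xi,\xi]+[g,\xi]=0. \tag{3.2}$$

**Proof:** We have

$$\overline E-\frac12[\dot u,\dot u]=\frac{|\delta_hu|^2}{2h^2}+\overline{\Theta(u)}.$$

By $\dot u=p-\xi$ and (2.1), the derivative of this function is

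$$\frac{\langle\delta_hp-\delta_h\xi,\delta_hu\rangle}{h^2}-\overline{\langle\dot p,\dot u\rangle}=-\frac{\langle\delta_h\xi,\delta_hu\rangle}{h^2}-[\dot p,\dot u].$$

The two equations of (1.2) give

$$[\dot p,\dot u]=[\dot p,p]-[\dot p,\xi]=\frac12\frac d{dt}[p,p]+[\xi+g,\xi].$$

Since $[p,p]-[\dot u,\dot u]=2[p,\xi]-[\xi,\xi]$, we obtain (3.2). •

We measure the energy lost after time $s$ by

$$\Delta(s)=\int_0^\infty e^{-\tau}\big(E(s)-E(s+\tau)\big)\,d\tau.$$

**Lemma 3.2** *Suppose that* (U$_q$) *and* (S$_\gamma$) *hold, with $q<4$ or $\gamma>1/3$. For all $M\ge1$ and $T>2$ there is $c>0$ with the following property. If $s\ge0$ and $0<A\le M$ satisfy*

$$|\dot u|+|\dot p|\le MA\ \text{ on }[s,+\infty),\qquad \int_{s+2}^{s+T}|\dot u|^2\ge\frac{A^2}M, \tag{3.3}$$

*then $\Delta(s)\ge cA^{2+\nu}$.*

**Proof:** Translate time so that $s=0$, and write $\Delta=\Delta(0)$. The constants below are independent of $s$, $A$ and $h$.

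Let $\chi(t)=\min(t,1)^2e^{-t}$, and let $\|\cdot\|$ be the norm of $L^2((0,\infty),\chi\,dt;\mathcal H)$. We have $\chi'\ge-\chi$ and $\int\chi'^2/\chi<\infty$. The first property implies

$$\|f(\cdot+k)\|^2\le e\,\|f\|^2\qquad(0\le k\le1). \tag{3.4}$$

Define the nonnegative quantities

$$m(h)=\int_0^\infty\chi\,\langle\delta_h\xi,\delta_hu\rangle,\qquad v(h)=\Big(\int_0^\infty\chi\,[\xi,\xi]\Big)^{1/2}.$$

**(a) Upper bounds for $m$.** Multiply (3.2) by $\chi$ and integrate by parts:

$$\frac{m(h)}{h^2}+\int\Big(\chi+\frac{\chi'}2\Big)[\xi,\xi]=-\int\chi\,\frac{\delta_hE}h+\int\chi'[p,\xi]-\int\chi\,[g,\xi].$$

Since $E$ is nonincreasing and $\chi\le e^{-t}$, the first term on the right is at most $h^{-1}(e^h-1)\Delta\le2\Delta$. By (3.1) and (3.3), $[p,p]+[g,g]\le CA^2h^2$. The Cauchy–Schwarz inequality therefore gives

$$\frac{m(h)}{h^2}+\frac12v(h)^2\le2\Delta+CAh\,v(h). \tag{3.5}$$

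In particular,

$$m(h)\le C(h^2\Delta+A^2h^4),\qquad v(h)^2\le C(\Delta+A^2h^2). \tag{3.6}$$

Suppose now that $\gamma>0$, and put $m^*(h)=\sup_{0<k\le h}m(k)$. By (2.2) and Hölder's inequality, $m(k)\ge c\|\delta_k\xi\|^r$. Moreover,

$$[\xi,\xi](t)=\frac1{h^2}\iint_{0<a<b<h}|\xi(t+b)-\xi(t+a)|^2\,da\,db.$$

With (3.4), this yields $v(h)\le Cm^*(h)^{1/r}$. Applying (3.5) at every $k\le h$, we find $m^*(h)\le2h^2\Delta+CAh^3m^*(h)^{1/r}$. The exponent conjugate to $r$ is $1+\gamma$, so Young's inequality gives

$$m(h)\le C\big(h^2\Delta+(Ah^3)^{1+\gamma}\big). \tag{3.7}$$

**(b) Lower bounds for $m$.** We have $[\dot u,\dot u]\le2[p,p]+2[\xi,\xi]$. Hence (3.3) and (3.6) give

$$\frac{\|\delta_hu\|^2}{h^2}=\int\chi\Big(\overline{|\dot u|^2}-[\dot u,\dot u]\Big)\ge\frac{e^{-T}}MA^2-C(\Delta+A^2h^2).$$

Fix $c_0>0$ small. If $\Delta\ge c_0A^2$, the lemma holds because $A\le M$ and $\nu\ge0$. Otherwise, there is a constant $h_0\in(0,1]$ such that $\|\delta_hu\|\ge cAh$ for $h\le h_0$. By (U$_q$) and Hölder's inequality,

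$$m(h)\ge c(Ah)^q,\qquad \|\delta_h\xi\|\ge c(Ah)^{q-1}\qquad(h\le h_0). \tag{3.8}$$

Given $h\le h_0$, choose an integer $n$ with $h_0/2\le nh\le h_0$. From (3.4) and (3.8),

$$cA^{q-1}\le\|\delta_{nh}\xi\|\le Cn\|\delta_h\xi\|.$$

When $\gamma>0$, it follows that

$$m(h)\ge c(hA^{q-1})^r\qquad(h\le h_0). \tag{3.9}$$

**(c) Choice of $h$.** Take $h=\varepsilon A^\lambda$, with $\varepsilon M^\lambda\le h_0$. We combine (3.8) with (3.6) in region I, (3.8) with (3.7) in region II, and (3.9) with (3.7) in region III. By (2.3), the result always has the form

$$c\,\varepsilon^aA^\kappa\le C\big(\varepsilon^2A^{2\lambda}\Delta+\varepsilon^bA^\kappa\big).$$

Here $(a,b)$ is respectively $(q,4)$, $(q,3+3\gamma)$ and $(r,3+3\gamma)$. In each case $a<b$. Fixing $\varepsilon$ small enough, we conclude that $\Delta\ge cA^{\kappa-2\lambda}=cA^{2+\nu}$. •

### 3.2 Decay rates

The rates require the following assumption, which holds whenever $\Theta$ is strongly convex.

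**(A2)** $\Theta$ is convex and has a minimizer $x_*$, and $\Theta(x)-\Theta(x_*)\ge c|x-x_*|^2$ near $x_*$.

**Theorem 3.1** *Let $\beta>0$. Suppose that* (A1), (U$_q$) *and* (S$_\gamma$) *hold, with $q<4$ or $\gamma>1/3$.*

**(r1)** *Every bounded trajectory of* (1.2) *satisfies $\dot u(t)\to0$ and $\xi(t)+\nabla\Psi(u(t))\to0$ as $t\to+\infty$.*

**(r2)** *If* (A2) *also holds, every trajectory satisfies*

$$|u(t)-x_*|^2+E(t)-\min\Theta\le\begin{cases}Ce^{-ct}&\text{if }q=2,\\ C(1+t)^{-2/\nu}&\text{if }q>2,\end{cases}$$

*with constants that may depend on the trajectory.*

**Proof: (r1)** Since $E$ converges, $\Delta(s)\to0$. Lemma 3.2, with $A=1$, $T=3$ and $M$ arbitrarily large, shows that $\int_s^{s+1}|\dot u|^2\to0$. By (2.1), the oscillation of $\Theta(u)$ on $[s,s+1]$ tends to zero. So does that of $\frac12|\dot u|^2=E-\Theta(u)$, whence $\dot u\to0$. Then (3.1) gives $w\to0$, and $\xi+g=w-\dot u\to0$.

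**(r2)** Normalize $\min\Theta=0$. By convexity, (A2) implies that $\Theta$ is coercive and has quadratic growth on every bounded set. The trajectory is therefore bounded, and $|u-x_*|^2\le CE$.

The energy need not control $w$, so we enlarge it. Choose $K$ such that $|\dot u+\dot g|\le\frac K2\sqrt E$, and set

$$F=\max\big(E,\,|w|^2/K^2\big),\qquad G(s)=\int_0^\infty e^{-\tau}F(s+\tau)\,d\tau.$$

Solving the last equation of (3.1) gives

$$|w(s+\tau)|/K\le\tfrac12(1+e^{-\tau})\sqrt{F(s)}.$$

Thus $F$ is nonincreasing. Since $(1+e^{-1})^2<2$, we also have

$$F(s+\tau)\le\max\big(E(s+\tau),\,F(s)/2\big)\qquad(\tau\ge1). \tag{3.10}$$

It follows that $F(s)-F(s+\tau)\ge\frac12(E(s)-E(s+\tau))$ for $\tau\ge1$, and so

$$F(s)-G(s)\ge\frac{\Delta(s)}{2e}. \tag{3.11}$$

We claim that

$$F-G\ge cF^{1+\nu/2}. \tag{3.12}$$

This is clear where $F=0$. Otherwise, fix $s$ and put $A=\sqrt{F(s)}\le\sqrt{F(0)}$ and $p_*=-\nabla\Psi(x_*)$. On $[s,+\infty)$, the quantities $|\dot u|$, $|u-x_*|$, $|w|$, $|\dot p|$ and $|p-p_*|$ are at most $CA$. Since $-\dot p\in\partial\Theta(u)$,

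$$\frac d{dt}\langle p-p_*,u-x_*\rangle\le-\Theta(u)+CA|\dot u|\le-E+CA|\dot u|.$$

Integration gives a constant $C_1>0$, independent of $s$ and $T>2$, such that

$$(T-2)E(s+T)\le C_1A^2+C_1A\int_{s+2}^{s+T}|\dot u|.$$

Take $T=2+4C_1$. There are two cases.

- If $E(s+T)\ge A^2/2$, the last integral is at least $A$. Then (3.3) holds with $M$ independent of $s$, and (3.12) follows from Lemma 3.2 and (3.11).
- If $E(s+T)<A^2/2$, then (3.10) gives $F(s)-G(s)\ge e^{-T}A^2/2$, which again implies (3.12).

Finally, $G\le F$, so $\dot G=G-F\le-cG^{1+\nu/2}$ almost everywhere. Integrating this inequality and using $E(s+1)\le F(s+1)\le2G(s)$ proves (r2). •

## 4 Optimality of the exponents

### 4.1 Convex interpolation

We need a convex function with prescribed gradients which satisfies (U$_q$) and (S$_\gamma$) simultaneously. Write $\operatorname{prox}_f=(I+\partial f)^{-1}$. We use Moreau's theorem [11] (see also [6]): if $\phi_1,\phi_2$ are proper, convex and lower semicontinuous, then $\frac12(\operatorname{prox}_{\phi_1}+\operatorname{prox}_{\phi_2})$ is the proximal map of another such function.

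**Lemma 4.1** *Let $q,r\ge2$ and $\gamma=1/(r-1)$. Let $(x_j,\xi_j,f_j)$ be a nonempty bounded family in $\mathbb R^n\times\mathbb R^n\times\mathbb R$ such that, for some $c_0>0$ and all $j,k$,*

$$f_k-f_j-\langle\xi_j,x_k-x_j\rangle\ge c_0\big(|x_k-x_j|^q+|\xi_k-\xi_j|^r\big). \tag{4.1}$$

*Then there is a convex function $\Phi:\mathbb R^n\to\mathbb R$ satisfying* (U$_q$) *and* (S$_\gamma$)*, with $\nabla\Phi(x_j)=\xi_j$ for all $j$.*

**Proof:** Set

$$\phi_1(x)=\sup_j\big\{f_j+\langle\xi_j,x-x_j\rangle+c_0|x-x_j|^q\big\}.$$

This function is finite and convex. By (4.1), $\phi_1(x_j)=f_j$ and $\xi_j\in\partial\phi_1(x_j)$. Clarkson's inequality, applied to each term of the supremum, gives

$$\phi_1\Big(\frac{x+x'}2\Big)\le\frac{\phi_1(x)+\phi_1(x')}2-c_0\Big|\frac{x-x'}2\Big|^q.$$

Bound the left side from below by the subgradient inequalities at $x$ and at $x'$, and add. We obtain $\langle\delta\xi,\delta x\rangle\ge c|\delta x|^q$ on the whole graph of $\partial\phi_1$, where $\delta$ denotes the difference between two points of the graph.

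The dual data $f_j^*=\langle\xi_j,x_j\rangle-f_j$ satisfy

$$f_k^*-f_j^*-\langle x_j,\xi_k-\xi_j\rangle=f_j-f_k-\langle\xi_k,x_j-x_k\rangle.$$

We may thus apply the same construction to $(\xi_j,x_j,f_j^*)$ with the power $r$. Let $\phi_2$ be the Fenchel conjugate of the resulting function. Then $\xi_j\in\partial\phi_2(x_j)$, and $\langle\delta\xi,\delta x\rangle\ge c|\delta\xi|^r$ on the graph of $\partial\phi_2$.

Choose $\Phi$ with $\operatorname{prox}_\Phi=\frac12(\operatorname{prox}_{\phi_1}+\operatorname{prox}_{\phi_2})$. Both maps on the right send $x_j+\xi_j$ to $x_j$, so $\xi_j\in\partial\Phi(x_j)$.

For $\xi\in\partial\Phi(x)$, put $\eta=\operatorname{prox}_{\phi_1}(x+\xi)-x$. Then $\xi-\eta\in\partial\phi_1(x+\eta)$ and $\xi+\eta\in\partial\phi_2(x-\eta)$. For two points of the graph of $\partial\Phi$, we deduce

$$\begin{aligned}\langle\delta\xi,\delta x\rangle&=\tfrac12\langle\delta\xi-\delta\eta,\delta x+\delta\eta\rangle+\tfrac12\langle\delta\xi+\delta\eta,\delta x-\delta\eta\rangle+|\delta\eta|^2\\&\ge c|\delta x+\delta\eta|^q+c|\delta\xi+\delta\eta|^r+|\delta\eta|^2\\&\ge c\min(|\delta x|^q,|\delta x|^2)+c\min(|\delta\xi|^r,|\delta\xi|^2).\end{aligned}$$

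This proves (U$_q$), as well as $|\delta\xi|\le C(|\delta x|^\gamma+|\delta x|)$.

In particular, $\partial\Phi$ is single-valued and uniformly continuous on its domain. Its graph is closed, so this domain is closed and equals the convex set $\overline{\operatorname{dom}\Phi}$. At a boundary point, a nonzero normal vector could be added to the subgradient, contradicting single-valuedness. The domain is therefore $\mathbb R^n$, and (S$_\gamma$) follows. •

### 4.2 Slow spirals and periodic orbits

Identify $\mathbb R^4$ with $\mathbb C^2$, with the real scalar product. Set

$$J=\operatorname{diag}(i,2i),\qquad R_\theta=e^{\theta J},\qquad \Gamma(\theta)=(e^{i\theta},e^{2i\theta}),\qquad W(z)=\operatorname{Im}(\bar z_1^{\,2}z_2).$$

We have $\nabla W(z)=(-2i\bar z_1z_2,\,iz_1^2)$. Both of our constructions rest on the identities

$$4(1-\cos\tau)-(1-\cos2\tau)=2(1-\cos\tau)^2, \tag{4.2}$$

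$$\nabla W(A\Gamma(\theta))=A^2R_\theta(-2i,i). \tag{4.3}$$

**Theorem 4.1** *Let $\beta>0$, $q>2$ and $0\le\gamma\le1$. On $\mathbb R^4$ there exist a convex $C^1$ function $\Phi$ satisfying* (U$_q$) *and* (S$_\gamma$)*, and a strongly convex function $\Psi$ with globally Lipschitz gradient, both minimal at $0$, such that* (1.2) *with $\phi=\Phi$ has the following property.*

**(r1)** *If $q<4$ or $\gamma>1/3$, some trajectory satisfies $|u(t)|^2=2(1+ct)^{-2/\nu}$. Consequently $E(t)-\min\Theta\ge c(1+t)^{-2/\nu}$ along it.*

**(r2)** *If $q\ge4$ and $\gamma\le1/3$, then for every $A\in(0,1]$ there is a nonconstant periodic trajectory with $|u(t)|^2=2A^2$.*

**Proof:** Take $\beta=1$. In region I we may raise $\gamma$ to $1/(q-1)$, since this strengthens (S$_\gamma$) without changing $\lambda,\mu,\nu$. Then $r=q$. In region IV it suffices to treat $q=r=4$, and there we put $\mu=0$.

Let $\varepsilon\in(0,1)$ be a small parameter, to be fixed in step (b). For $A\ge0$, define

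$$\sigma(A)=\varepsilon A^{1+\mu},\qquad d(A)=\begin{cases}\varepsilon A^{1+\nu}&\text{in I–III},\\0&\text{in IV},\end{cases}\qquad a_1=4\sigma+d,\qquad a_2=-\sigma.$$

**(a) The damping potential.** For $0\le A\le1$ and $\theta\in\mathbb R$, consider the data

$$x=A\Gamma(\theta),\qquad \xi=R_\theta\big(a_1(A),a_2(A)\big),\qquad f(A)=\int_0^A(3\sigma+d).$$

We verify (4.1) for two parameter values $(A,\theta)$ and $(A',\theta+\tau)$, with $|\tau|\le\pi$. By (4.2), its left side equals

$$D=\big\{f(A')-f(A)-f'(A)(A'-A)\big\}+A'\big\{2\sigma(A)(1-\cos\tau)^2+d(A)(1-\cos\tau)\big\}.$$

We may assume $B:=\max(A,A')>0$. Put $\rho=|A-A'|/B$ and $s=\rho+|\tau|\le1+\pi$. Then

$$|\delta x|\le CBs,\qquad |\delta\xi|\le CB^{1+\mu}s. \tag{4.4}$$

On the middle half of the interval between $A$ and $A'$, we have $f''\ge cB^\mu$. The first brace in $D$ is therefore at least $cB^{2+\mu}\rho^2$. The second term is nonnegative. If $\rho<1/2$, then $A,A'\ge B/2$, and that term is at least $cB^{2+\mu}\tau^4+cBd(B)\tau^2$. Since $Bd(B)\le B^{2+\mu}$, we obtain for every $\rho$

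$$D\ge c\big(B^{2+\mu}s^4+Bd(B)s^2\big). \tag{4.5}$$

In region IV, (4.4) and (4.5) give (4.1) at once.

In regions I–III, take the geometric mean of the two terms of (4.5), with weights $(k-2)/2$ and $(4-k)/2$. This gives

$$D\ge cB^{\kappa-\lambda k}s^k\qquad(2\le k\le4).$$

By (2.3), the choice $k=q$ yields $D\ge c(Bs)^q$ in I and II. In III, the same bound follows from the first term of (4.5), because $2+\mu=q\ge4$. The choice $k=r$ yields $D\ge c(B^{1+\mu}s)^r$ in all three regions; in I, recall that $r=q$ and $\mu=0$. Together with (4.4), this proves (4.1).

Lemma 4.1 now provides $\Phi$, with

$$\nabla\Phi(A\Gamma(\theta))=R_\theta\big(a_1(A),a_2(A)\big)\qquad(0\le A\le1).$$

In particular $\nabla\Phi(0)=0$.

**(b) The driving potential.** Put $b=d/10$, and let $A(t)$ solve $\dot A=-b(A)$ with $0<A(0)\le1$. Define

$$u(t)=A(t)\Gamma(t),\qquad \xi=\nabla\Phi(u),\qquad p=\dot u+\xi.$$

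These functions are smooth in $t$. They solve (1.2) exactly when $\nabla\Psi(u)=-\ddot u-\dot\xi-\xi$.

For $j=1,2$, the $j$-th component of $R_{-t}(-\ddot u-\dot\xi-\xi)$ is

$$j^2A-k_j(A)+ij\,(2b-a_j)(A),\qquad\text{where }k_j=bb'-ba_j'+a_j.$$

The two imaginary parts are $-2n(A)$ and $n(A)$, with $n=2\sigma+2d/5$. In view of (4.3), the required gradient is that of $Q+P$, where

$$Q(z)=\tfrac12|z_1|^2+2|z_2|^2,\qquad P(z)=-\sum_{j=1}^2\int_0^{|z_j|}k_j+\frac{2\,n(|z|/\sqrt2)}{|z|^2}\,W(z),$$

and $P(0)=0$.

The function $P$ is a linear combination, with coefficients $O(\varepsilon)$, of finitely many fixed functions $|z_j|^m$ and $|z|^{m-3}W(z)$ with $m\ge2$. Each is homogeneous of degree at least two and smooth off the origin, in $\mathbb C$ or $\mathbb C^2$. Its gradient is therefore Lipschitz continuous on bounded sets and vanishes at $0$.

Fix a smooth compactly supported function $\vartheta$ equal to $1$ on $\{|z|\le2\}$, and set $\Psi=Q+\vartheta P$. The Lipschitz constant of $\nabla(\vartheta P)$ is $O(\varepsilon)$. For small $\varepsilon$, the function $\Psi$ is thus strongly convex, has a Lipschitz gradient, and is minimal at $0$.

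**(c) Conclusion.** We have $|u|^2=2A^2$. In region IV, $A$ is constant, which gives (r2). In regions I–III, the choice $A(0)=1$ gives $A(t)=(1+\varepsilon\nu t/10)^{-1/\nu}$. Since $\Theta$ is strongly convex and minimal at $0$, (r1) follows. •

**Remark 4.1** On the periodic orbits, $\dot u=AR_t(i,2i)$ and $\dot\xi=\varepsilon AR_t(4i,-2i)$. The damping force never vanishes, but it is always orthogonal to the velocity.

## 5 A limit cycle with a nonsmooth damping potential

We now give $\phi$ a crease along the curve $\Gamma$. The crease captures an open set of initial states in finite time.

**Theorem 5.1** *Let $\beta>0$. On $\mathbb R^4$ there exist a finite coercive convex function $\phi$ satisfying* (U$_4$) *and a strongly convex polynomial $\Psi$ of degree four with the following property. System* (1.2) *has a periodic trajectory $(u_*,p_*)$ with $u_*$ nonconstant, and every trajectory starting in some nonempty open subset of $\mathbb R^4\times\mathbb R^4$ satisfies*

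$$|u(t)-u_*(t+t_0)|+|p(t)-p_*(t+t_0)|\le Ce^{-ct},$$

*with $t_0$ depending on the trajectory.*

**Proof:** By Remark 2.1, we may take $\beta\in(0,1)$ as small as we wish. Set

$$V=\Gamma'(0)=(i,2i),\qquad N=-JV=(1,4),\qquad \xi_0=\tfrac1{12}(4,-1).$$

Let $\Pi$ be the orthogonal projection onto $V^\perp$. The vectors $N$, $\xi_0$ and $J\xi_0$ belong to $V^\perp$.

**(a) The potentials.** Define

$$\Psi(z)=\frac14|z_1|^2+\frac{47}{24}|z_2|^2+\frac1{48}|z|^4+\frac\beta6W(z).$$

Its Hessian is bounded below by $\frac12+\frac1{12}|z|^2-C\beta|z|$, which is at least $\frac14$ for small $\beta$. By (4.3),

$$\nabla\Psi(\Gamma(\theta))=R_\theta(N-\xi_0-\beta J\xi_0). \tag{5.1}$$

Write $X=\Gamma(\tau)-\Gamma(0)$. Then $|X|^2\le10(1-\cos\tau)$, so (4.2) gives

$$\langle\xi_0,X\rangle=-\tfrac16(1-\cos\tau)^2\le-\tfrac1{600}|X|^4.$$

We also have $\langle N,X\rangle\le-(1-\cos\tau)$ and, since $\Pi\Gamma'(0)=0$, $|\Pi X|\le C(1-\cos\tau)$. Hence there is $\rho\in(0,1]$, independent of $\beta$, such that $\langle\eta,X\rangle\le0$ for all $\tau$ and all $\eta$ in

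$$\mathcal C=\{\omega\zeta:\ 0\le\omega\le1,\ \zeta\in V^\perp,\ |\zeta-2N|\le\rho\}.$$

Set

$$\phi(x)=\sup_{\theta\in\mathbb R,\ \eta\in\mathcal C}\Big\{\langle R_\theta(\xi_0+\eta),x-\Gamma(\theta)\rangle+\tfrac1{600}|x-\Gamma(\theta)|^4\Big\}.$$

This function is finite, convex and coercive. It satisfies (U$_4$) by the argument used for $\phi_1$ in Lemma 4.1. The preceding inequalities show that $\phi=0$ on $\Gamma$, and hence

$$R_\theta(\xi_0+\mathcal C)\subset\partial\phi(\Gamma(\theta)). \tag{5.2}$$

**(b) Motion along the crease.** We look for solutions of the form

$$u=\Gamma(\theta),\qquad \dot\theta=1+\omega,\qquad \xi=R_\theta(\xi_0+\eta),\qquad p=R_\theta\big((1+\omega)V+\beta(\xi_0+\eta)\big),$$

with $\eta\in\mathcal C$. The first line of (1.2) holds by (5.2). By (5.1), the second reads

$$\dot\omega V+\beta\dot\eta=-\eta+\omega(2+\omega)N-\beta\omega J\xi_0-\beta(1+\omega)J\eta. \tag{5.3}$$

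The solution $\omega=0$, $\eta=0$ gives the periodic trajectory

$$u_*(t)=\Gamma(t),\qquad p_*(t)=R_t(V+\beta\xi_0).$$

For $\omega>0$, write $\eta=\omega\zeta$. Since $|V|^2=5$ and $\langle J\zeta,V\rangle=\langle\zeta,N\rangle$, equation (5.3) is equivalent to

$$\begin{aligned}\dot\omega&=-\tfrac\beta5(1+\omega)\langle\zeta,N\rangle\,\omega,\\ \beta\dot\zeta&=-(\zeta-2N)+\omega N-\beta J\xi_0-\beta(1+\omega)\Pi J\zeta+\tfrac{\beta^2}5(1+\omega)\langle\zeta,N\rangle\zeta.\end{aligned}$$

Consider the region

$$\mathcal O=\{(\omega,\zeta)\in\mathbb R\times V^\perp:\ 0<\omega<\beta,\ |\zeta-2N|<\rho\}.$$

On its closure, $\langle\zeta,N\rangle\ge34-\sqrt{17}>25$, so $-C\beta\omega\le\dot\omega\le-5\beta\omega$. Moreover, $\beta\dot\zeta=-(\zeta-2N)+O(\beta)$ uniformly there. For small $\beta$, this field points strictly inward on the sphere $|\zeta-2N|=\rho$.

Thus $\mathcal O$ is positively invariant. A solution starting in $\mathcal O$ keeps $\eta\in\mathcal C$ and defines a trajectory of (1.2). Along it, $\omega$ and $\eta$ tend to zero exponentially, and $\theta(t)-t$ converges exponentially to some $t_0$. This trajectory satisfies the asserted estimate.

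**(c) Capture of an open set.** For $u$ near $\Gamma(0)$, write $u=\Gamma(\theta)+n$, where $\Gamma(\theta)$ is the nearest point of the curve. Then $R_{-\theta}n\in V^\perp$. For any $p$, define $\omega\in\mathbb R$ and $\eta\in V^\perp$ by

$$R_{-\theta}p=(1+\omega)V+\beta(\xi_0+\eta).$$

These quantities depend continuously on $(u,p)$.

Let $Z_0$ be the state with $\theta=0$, $n=0$, $\omega=\beta/2$ and $\eta=\beta N$. This $\eta$ is interior to $\mathcal C$ in $V^\perp$. We can therefore choose a closed ball $\mathcal B\subset\mathbb R^8$ centred at $Z_0$, and $\varepsilon>0$, such that throughout $\mathcal B$

$$(\omega,\eta/\omega)\in\mathcal O,\qquad \eta+\varepsilon v\in\mathcal C\quad\text{for every unit vector }v\in V^\perp.$$

Suppose that a trajectory is in $\mathcal B$ and that $n\ne0$. By (5.2), the vector $R_\theta(\xi_0+\eta)+\varepsilon n/|n|$ belongs to $\partial\phi(\Gamma(\theta))$. The monotonicity of $\partial\phi$ gives

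$$\beta\langle\xi,n\rangle\ge\beta\langle R_\theta(\xi_0+\eta),n\rangle+\beta\varepsilon|n|=\langle p,n\rangle+\beta\varepsilon|n|.$$

Consequently,

$$\frac d{dt}|n|=\Big\langle\frac n{|n|},\,p-\beta\xi\Big\rangle\le-\beta\varepsilon.$$

Since $\phi$ is finite, $(\dot u,\dot p)$ is uniformly bounded while the state is in $\mathcal B$. Every trajectory starting close enough to $Z_0$ therefore reaches $n=0$ before it can leave $\mathcal B$. By uniqueness, it then coincides with one of the trajectories of step (b). •

**Remark 5.1** The solutions in [2] are obtained as locally uniform limits of the solutions for the Moreau–Yosida approximations $\phi_\varepsilon$. The graph of $\nabla\phi_\varepsilon$ consists of the pairs $(x+\varepsilon\xi,\xi)$ with $\xi\in\partial\phi(x)$. For the potential of Theorem 5.1,

$$\langle\delta\xi,\delta x+\varepsilon\delta\xi\rangle\ge c|\delta x|^4+\varepsilon|\delta\xi|^2,$$

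so $\phi_\varepsilon$ satisfies (U$_4$) and (S$_1$). By Theorem 3.1, every trajectory of each regularized system converges to its equilibrium, with excess energy $O(t^{-1/2})$. The limits $\varepsilon\to0$ and $t\to+\infty$ thus cannot be exchanged, on an open set of initial data.
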